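\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CR}{\operatorname{CR}}

\title{Exact Asymptotic Competitive Ratio of Deterministic Navigation among Convex Obstacles Identified on Sight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point vehicle must reach a target in $\R^n$, $n\ge2$, among unknown disjoint convex obstacles, and it learns an obstacle when it first sees it. The obstacles come from a family closed under translation and scaling. For every such family, we determine the best competitive ratio of a deterministic strategy, in the limit of trips that are long compared with the obstacles. It is the supremum over the family of a max--min quantity $\rho(K)$ that involves a single obstacle $K$. The lower bound allows unlimited memory and sensing range. For smooth obstacles with a known minimum separation, the ratio is attained by a memoryless Lipschitz feedback that uses only the nearest obstacle. This feedback is safe and almost globally asymptotically stabilizing, with no curvature condition. We also prove that discs are the only minimizers of $\rho$ in the plane, and that balls are not minimizers in any dimension $n\ge3$.
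\end{abstract}

\section{Introduction}
\subsection{Motivation}
Cheniouni, Berkane and Tayebi \cite{CBT} ask a navigation feedback to produce short paths, in addition to being safe and convergent. Their sensor-based controller handles sufficiently curved convex obstacles in the plane. It makes each avoidance maneuver locally optimal, but it carries no guarantee on the length of the whole trip, and their simulations show that losing the map lengthens the paths. This leaves three questions. How much length must be lost without a map? How does the loss depend on the shape of the obstacles? Does a continuous, memoryless feedback lose more than an unrestricted planner? We answer them in the worst case, for long trips, deterministic strategies, and a sensor that identifies the obstacles it sees.

\subsection{Prior Literature}
Navigation functions \cite{KR} give almost global convergence in known sphere worlds. Convex obstacles are handled under curvature conditions in \cite{AK,PKR,CBT}, and without them, in the plane, by Bug algorithms \cite{LS} and hybrid feedback \cite{SBPT}. These works do not determine the best achievable path length.

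The comparison with the shortest path was initiated by Papadimitriou and Yannakakis \cite{PY}. They found the optimal asymptotic ratio $3/2$ for unit squares and showed that general rectangles admit no bounded ratio. Chan and Lam \cite{CL} obtained the tight ratio $1+a/2$ for rectangles of aspect ratio at most $a$, and Bezdek \cite{Be} treated cubes in three-space. These are the closest earlier results, and each concerns a particular shape. Rates of growth of the ratio for broader classes of scenes are given in \cite{BRS,BC,BKS}. Detours in known planar packings are estimated in \cite{FT}. We know of no published formula for the optimal ratio of a general convex shape, even in the plane.

Several of our tools are borrowed. Exit points are selected by the maximal-element argument behind Ekeland's principle \cite{Ek}. Slowing a discontinuous field to rest on its singular set is in the spirit of Rifford \cite{Ri}, and the use of positive divergence to discard a null set is in the spirit of Rantzer \cite{Ra}. Opaque packings are known as clouds \cite{BS}, and we build one by Mat\'ern's random thinning. Bounding the shortest path by averaging over parallel lines is standard in online navigation \cite{PY,BC}.

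\subsection{Contributions}
We attach to each convex body $K$ a number $\rho(K)$, its \emph{detour index} (Definition~\ref{def:rho}). In the model of Section~\ref{sec:problem}, we prove the following.
\begin{itemize}
\item For every family of convex bodies closed under translation and scaling, the optimal asymptotic deterministic ratio is $\sup_K\rho(K)$ (Theorem~\ref{th:main}). No smoothness, symmetry or fatness is assumed, and one algorithm is optimal for all families at once.
\item For smooth obstacles with known separation, a memoryless Lipschitz feedback attains the same ratio and makes the target almost globally asymptotically stable (Theorem~\ref{th:feedback}).
\item Discs are the unique planar obstacles of least index. In every higher dimension, some smooth convex body has a smaller index than the ball (Theorem~\ref{th:iso}).
\end{itemize}
As an application, the formula recovers the constant of \cite{CL} and gives the ratio $3/2$ for cubes of arbitrary sizes and orientations in every dimension.

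\subsection{Organization}
Sections 2 and 3 fix the notation and the model, and Section 4 introduces the detour index. The controllers are designed in Section 5 and analyzed in Section 6. Section 7 contains the lower bound and the main theorem. Section 8 compares shapes, and Section 9 lists open questions. The proofs are in the Appendix.

\section{Notations and Preliminaries}
The dimension is $n\ge2$. We write $\mathring{\mathcal A}$ and $\partial\mathcal A$ for the interior and boundary of a set, $d(\cdot,\cdot)$ for the Euclidean distance between points or sets, and $\B(x,r)$ for a closed ball. \emph{Smooth} means $C^\infty$, and \emph{null} means of measure zero.

A \emph{convex body} $K$ is a compact convex set with nonempty interior. Its diameter is $r_K$, and its \emph{homothets} are the sets $z+sK$, $s>0$. For $x,y\notin\mathring K$, let $d_K(x,y)$ be the length of a shortest path from $x$ to $y$ that avoids $\mathring K$. If $x,y\in\partial K$, this path can be taken on $\partial K$, because projection onto $K$ does not increase length. The \emph{distortion}
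\[
\Lambda(K):=\sup_{x\ne y\in\partial K}\frac{d_K(x,y)}{\|x-y\|}
\]
is finite, since $\partial K$ is bi-Lipschitz equivalent to a sphere. In particular, $d_K$ is continuous on $\partial K\times\partial K$.

If $\partial K$ is smooth, $N(p)$ is its outward unit normal and $S=dN$ is its shape operator, which is symmetric and positive semidefinite. Each $x\notin\mathring K$ has smooth coordinates $(p,a)\in\partial K\times[0,\infty)$ given by $x=p+aN(p)$, and
\begin{equation}\label{eq:coord}
\dot x=(I+aS)\dot p+\dot aN .
\end{equation}
We use the following facts about a point $y$ of a compact connected Riemannian manifold \cite{Sa}. Its cut locus is closed and null, and the squared distance to $y$ is smooth outside it. A point outside it is joined to $y$ by a unique shortest geodesic, which avoids the cut locus.

\section{Problem Formulation}\label{sec:problem}
A \emph{shape class} $\K$ is a nonempty family of convex bodies that contains all homothets of its members. A \emph{$\K$-world} is a finite set $\omega=\{\Ob_i\}\subset\K$ satisfying the following condition.

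\begin{assumption}\label{as:sep}
$d(\Ob_i,\Ob_j)\ge1$ for $i\ne j$.
\end{assumption}

Thus a lower bound on the separation is known and serves as the unit of length. The free space is $\F:=\R^n\setminus\bigcup_i\mathring\Ob_i$, and $r(\omega)$ is the largest obstacle diameter. The vehicle obeys $\dot x=u$, starts at $x_0\in\F$, and knows its own position and the target $x_d\in\mathring\F$. We set
\[
u_d(x):=x_d-x,\qquad D(x):=\|x-x_d\|.
\]
A point is \emph{visible} from $x$ if the segment joining it to $x$ lies in $\F$.

\begin{assumption}\label{as:sensor}
The sensor reading at $x$ is the set of obstacles that have a point visible from $x$.
\end{assumption}

\begin{rem}
This reading determines a LiDAR scan of any range, so our lower bound applies to LiDAR-based controllers such as that of \cite{CBT}. Our controllers use only the nearest obstacle, and only within an arbitrarily small range. If the boundaries are real-analytic, as for ellipsoids, an ideal scan from a nearby point of $\mathring\F$ identifies that obstacle, since an open patch determines it. For other classes, identification is a hypothesis, similar to the corner information granted in \cite{BC}.
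\end{rem}

A (deterministic) \emph{strategy} $A$ assigns to $(\omega,x_d,x_0)$ a path $x:[0,\infty)\to\F$ starting at $x_0$. The path is parametrized by arc length and is constant after its end, if it has one. We require only causality: if another world gives the same readings along $x([0,t])$, then the two paths agree on $[0,t]$. Let $L_A$ be the length traveled to reach $x_d$, with $L_A=\infty$ if it is not reached. Let $L^*$ be the length of a shortest path from $x_0$ to $x_d$ in $\F$.

\begin{definition}
The \emph{asymptotic competitive ratio} of $A$ on $\K$ is
\[
\CR(A,\K):=\lim_{\eta\downarrow0}\ \sup_{\omega,\,x_d}\ \operatorname*{ess\,sup}_{x_0\in\F:\ r(\omega)\le\eta D(x_0)}\frac{L_A}{L^*},
\]
where $\omega$ ranges over the $\K$-worlds.
\end{definition}

The essential supremum excuses a null set of initial positions in each world. This is needed to include continuous feedback, which cannot converge from everywhere \cite{KR}. The problem is to minimize $\CR(A,\K)$ over $A$.

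\section{Exit Points and Obstacles Classification}
Let $p\in\partial K$ and let $e$ be a unit vector. The pair $(p,e)$ is \emph{blocked} if $p+te\in\mathring K$ for some $t>0$. For fixed $e$, this is an open condition on $p$.

\begin{definition}\label{def:rho}
The \emph{detour index} of a convex body $K$ is
\begin{equation}\label{eq:rho}
\rho(K):=\sup_{(p,e)\ \mathrm{blocked}}\ \ \inf_{\substack{y\in\partial K\\ e^\top(y-p)>0}}\ \frac{d_K(p,y)}{e^\top(y-p)} .
\end{equation}
For a shape class, $\rho(\K):=\sup_{K\in\K}\rho(K)\in[1,\infty]$.
\end{definition}

In \eqref{eq:rho}, an opponent chooses how the vehicle meets $K$. The vehicle then chooses where to leave $K$ and pays length per unit of progress in the direction $e$. The index is invariant under similarities.

\begin{lemma}\label{lem:exit}
For every convex body $K$, the following statements hold:
\begin{itemize}
\item[i)] If $(p,e)$ is blocked, there is $y\in\partial K$ such that $(y,e)$ is not blocked and $d_K(p,y)\le\rho(K)\,e^\top(y-p)$.
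\item[ii)] $\rho(K)\le\Lambda(K)\le2\rho(K)+1$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:exit}.\end{proof}

The direction of the target changes during a maneuver. To account for this, define
\[
w_K(s):=\rho(K)+\frac{4\rho(K)^2r_K}{r_K+s},\qquad \Phi_K(x):=\int_0^{D(x)}w_K(s)\,ds .
\]

\begin{lemma}\label{lem:target}
Let $x_d\notin K$. Every $p\in\partial K$ has an \emph{exit point}, that is, a point $y\in\partial K$ such that the segment from $y$ to $x_d$ avoids $\mathring K$ and
\begin{equation}\label{eq:pay}
d_K(p,y)\le\Phi_K(p)-\Phi_K(y).
\end{equation}
If $\partial K$ is smooth, $y$ can be chosen with $N(y)^\top(x_d-y)>0$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:target}.\end{proof}

\section{Control Design}
Lemma~\ref{lem:target} directly gives a switching strategy for arbitrary convex obstacles, stated as Algorithm~\ref{alg}. In the rest of this section, we assume smooth boundaries and turn it into a Lipschitz feedback.

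\begin{algorithm}[h]
\caption{Navigation by exit points}\label{alg}
\begin{algorithmic}[1]
\WHILE{$x\ne x_d$}
\STATE Move straight toward $x_d$ until it is reached or an obstacle $\Ob_i$ blocks the motion.
\STATE If blocked, follow a shortest path on $\partial\Ob_i$ to an exit point of the current position.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Single Obstacle Case}
Let $K$ have smooth boundary, let $x_d\notin K$, and put $b(p):=N(p)^\top(x_d-p)$. Fix $\varepsilon>0$. By Lemma~\ref{lem:target} and compactness, there are finitely many $y_j\in\partial K$ with $b(y_j)>0$ such that
\[
\min_j\bigl(d_K(p,y_j)+\Phi_K(y_j)\bigr)<\Phi_K(p)+\varepsilon\qquad\text{for all }p\in\partial K.
\]
Choose $c_j\in[\Phi_K(y_j),\Phi_K(y_j)+\varepsilon]$ so that any two of the functions $d_K(\cdot,y_j)+c_j$ agree only on a null subset of $\partial K$. This is possible because a function has at most countably many level sets of positive measure.

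Let $U_j$ be the set of points outside the cut locus of $y_j$ at which the $j$-th function is strictly the smallest, and discard the indices with $U_j=\varnothing$. The sets $U_j$ are open and disjoint, and their union $U$ has full measure in $\partial K$. By the triangle inequality, the shortest geodesic from $p\in U_j$ to $y_j$ lies in $U_j$, endpoint included. Moreover,
\begin{equation}\label{eq:cell}
d_K(p,y_j)\le\Phi_K(p)-\Phi_K(y_j)+2\varepsilon,\qquad p\in U_j.
\end{equation}

Define a tangent field by $X:=-\chi\,\nabla d_K(\cdot,y_j)^2$ on $U_j$ and $X:=0$ outside $U$. Here $\chi$ is positive on $U$ and is chosen so that $X$ is smooth on $\partial K$. One obtains it by summing a compactly supported partition of unity on $U$ with sufficiently small positive coefficients. The flow of $X$ carries $p\in U_j$ toward $y_j$ along the shortest geodesic.

Choose $\varepsilon'\in(0,\varepsilon]$ so that the closed geodesic disc of radius $\varepsilon'$ about each $y_j$ lies in $U_j\cap\{b>0\}$, and set $\sigma(p):=\varepsilon'-\min_jd_K(p,y_j)$. For all small $m>0$,
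\begin{equation}\label{eq:sign}
\sigma(p)\ge0\ \Longrightarrow\ b(p)>4m .
\end{equation}
At $x=p+aN(p)$, the control is
\begin{equation}\label{eq:uK}
u_K(x):=\begin{cases}
(1-\frac am)(I+aS)X+\frac am\,\sigma N,&0\le a\le m\quad\text{(inner zone)},\\[2pt]
\bigl((2-\frac am)\sigma+(\frac am-1)(b-4m)\bigr)N,&m\le a\le2m\quad\text{(middle zone)},\\[2pt]
(\frac am-2)\,u_d(x)+(3-\frac am)(b-4m)N,&2m\le a\le3m\quad\text{(outer zone)},\\[2pt]
u_d(x),&a\ge3m.
\end{cases}
\end{equation}
We call $\{0\le a<3m\}$ the \emph{layer} of $K$. A vehicle that passes through the outer zone is lowered into the inner zone, carried to a neighborhood of some $y_j$, and lifted out. Its distance to the obstacle plays the role of the discrete mode in Algorithm~\ref{alg}.

\begin{lemma}\label{lem:layer}
Let $\eta>0$. For $\varepsilon$ small enough, and then for all sufficiently small $m$, the field $u_K$ is Lipschitz and tangent to $\partial K$, and the following statements hold:
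\begin{itemize}
\item[i)] A trajectory arc that runs in the layer from $x'$ to a point $x''$ with $a=3m$ has length at most $\Phi_K(x')-\Phi_K(x'')+\eta$.
\item[ii)] The points whose trajectories remain in the layer forever form a null set.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:layer}.\end{proof}

\subsection{Multiple Obstacles Case}
Fix any range $R>0$. For each pair $(K,x_d)$, put
\begin{equation}\label{eq:tuning}
g_K:=\tfrac12\min\{1,d(x_d,K)\},\qquad \eta_K:=g_K\min_{d(x,K)\le1}\bigl(w_K(D(x))-1\bigr)>0 .
\end{equation}
Fix a field $u_K$ given by Lemma~\ref{lem:layer} with $\eta=\eta_K$ and $3m\le\min\{R,g_K/2\}$. This choice does not involve the other obstacles. The feedback is
\begin{equation}\label{eq:u}
u(x):=\begin{cases}u_{\Ob_i}(x),&x\text{ in the layer of }\Ob_i,\\ u_d(x),&x\text{ in no layer}.\end{cases}
\end{equation}
By Assumption~\ref{as:sep}, the layers are at least $1/2$ apart, and each obstacle is the nearest one throughout its layer. Hence \eqref{eq:u} depends only on $x$, $x_d$ and the nearest obstacle within range $R$, which is visible.

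\section{Safety and Stability Analysis}
In this section, $\omega$ is a world whose obstacles have index at most $\rho$ and diameter at most $r$. Neither number is known to the vehicle. Define
\[
\Phi(x):=\rho\,D(x)+4\rho^2r\ln\Bigl(1+\frac{D(x)}r\Bigr).
\]

\begin{theorem}\label{th:alg}
From every $x_0\in\F$, Algorithm~\ref{alg} stays in $\F$ and reaches $x_d$ after finitely many maneuvers, along a path of length at most $\Phi(x_0)$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:upper}.\end{proof}

\begin{theorem}\label{th:feedback}
Suppose that the obstacles have smooth boundaries and satisfy Assumption~\ref{as:sep}. For the system $\dot x=u(x)$ with the feedback \eqref{eq:u}, the following statements hold:
\begin{itemize}
\item[i)] The field $u$ is Lipschitz, and trajectories starting in $\F$ remain in $\F$.
\item[ii)] The target is locally exponentially stable and attracts almost every $x_0\in\F$.
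\item[iii)] Every trajectory that converges to $x_d$ has length at most $\Phi(x_0)$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:upper}.\end{proof}

The feedback therefore obeys the same bound as the switching strategy. The bound involves neither the dimension nor the number of obstacles, and flat faces are allowed.

\section{Optimality among Sensor-Based Strategies}\label{sec:lower}
The index describes one bad encounter. To force it over a whole trip, an opponent must arrange such encounters almost without interruption. Each new obstacle has to avoid the earlier obstacles, the past path, and everything the vehicle has seen. The next two lemmas make this possible.

\begin{lemma}\label{lem:trap}
Let $1<\lambda<\rho(K)$. After translating $K$, we have $0\in\partial K$, and there are unit vectors $e,\nu$ and a constant $c\in(0,1/\lambda]$ such that:
\begin{itemize}
\item[i)] $\nu^\top y\ge0$ for all $y\in K$, and $\nu^\top v\ge c\|v\|$ whenever $\lambda e^\top v\ge\|v\|$.
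\item[ii)] If $z\notin\mathring K$ and $\lambda e^\top z>d_K(0,z)$, then $d(z,K)\ge c$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:trap}.\end{proof}

Consider a time at which $\lambda e^\top x(t)-t$ sets a record. By item i), a copy of $K$ of any size can be put just ahead of the vehicle without touching its past path. By item ii), the vehicle must move well away from this copy before it can substantially improve the record. That leaves room for the next copy.

\begin{lemma}\label{lem:cloud}
Let $K$ be a convex body, $\B$ a ball, and $\delta>0$. There is a finite family of disjoint homothets of $K$, each of diameter at most $\delta$ and with total volume at most $\delta$, such that every segment of length $\delta$ in $\B$ meets the interior of one of them.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:cloud}.\end{proof}

Such a cloud hides the new obstacles and has little effect on the shortest path. We can now state the main result.

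\begin{theorem}\label{th:main}
Let $\K$ be a shape class in $\R^n$, $n\ge2$. Under Assumptions~\ref{as:sep} and~\ref{as:sensor}, the following statements hold:
\begin{itemize}
\item[i)] Every deterministic strategy $A$ has $\CR(A,\K)\ge\rho(\K)$.
\item[ii)] Algorithm~\ref{alg} has asymptotic competitive ratio exactly $\rho(\K)$. So does the feedback \eqref{eq:u} if the members of $\K$ have smooth boundaries.
\item[iii)] A finite ratio is achievable if and only if $\sup_{K\in\K}\Lambda(K)<\infty$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

Theorem~\ref{th:main} reduces a game over arbitrarily many obstacles to a problem on the surface of one. It shows that mixing shapes or orientations does not help the opponent. For smooth obstacles, it also shows that memory, switching and a long sensing range do not improve the vehicle's ratio.

\section{Examples and Extremal Shapes}
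Let $\varphi\approx2.331$ minimize $\theta/(1-\cos\theta)$ on $(0,\pi]$, and let $\rho_B\approx1.380$ be the minimum. Stationarity gives
\begin{equation}\label{eq:phi}
\rho_B(1-\cos\varphi)=\varphi,\qquad \rho_B\sin\varphi=1 .
\end{equation}

\begin{lemma}\label{lem:values}
A rectangle of aspect ratio $a\ge1$ has index $1+a/2$. In every dimension $n\ge2$, a cube has index $3/2$ and a ball has index $\rho_B$.
\end{lemma}
\begin{proof}See Appendix~\ref{ap:values}.\end{proof}

\begin{rem}
The best exit can lie beyond the point where the target comes into view, which is where the controller of \cite{CBT} leaves an obstacle. In a head-on encounter with a disc far from the target, leaving there costs $\pi/2$ per unit of progress. Staying on the boundary up to the angle $\varphi$ costs only $\rho_B$. Staying is useful because no other obstacle can obstruct a path on the boundary.
\end{rem}

The formula also lets us ask which obstacle is the easiest to navigate around.

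\begin{theorem}\label{th:iso}
The following statements hold:
\begin{itemize}
\item[i)] Every planar convex body has $\rho(K)\ge\rho_B$, with equality only for discs.
\item[ii)] For each $n\ge3$, some convex body $K\subset\R^n$ with smooth boundary has $\rho(K)<\rho_B$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:iso}.\end{proof}

In the plane there are only two ways around an obstacle. In higher dimensions there is a continuum of ways, and the vehicle can choose one that ends on a ridge.

\section{Conclusion}
When obstacles are identified on sight, the optimal asymptotic deterministic ratio of a convex shape class equals its detour index. For smooth obstacles with known separation, a memoryless Lipschitz feedback attains it. That feedback is built from geodesics and is not given in closed form. The lower bound uses obstacles of very different sizes and a deterministic vehicle, so it does not cover congruent obstacles or randomized strategies. We also leave open the optimal ratio for sensors that cannot identify an obstacle, and the least possible index when $n\ge3$.

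\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:exit}}\label{ap:exit}
In \eqref{eq:rho}, take for $y$ the point where the ray $p+te$ leaves $K$. This gives $\rho:=\rho(K)\le\Lambda(K)<\infty$.

For $\mu>\rho$, let $y_\mu$ maximize $e^\top y$ on the compact set $\{y\in\partial K:d_K(p,y)\le\mu e^\top(y-p)\}$, which contains $p$. If $(y_\mu,e)$ were blocked, \eqref{eq:rho} would give $y'\in\partial K$ with $0<d_K(y_\mu,y')\le\mu e^\top(y'-y_\mu)$. By the triangle inequality, $y'$ would lie in the set, contradicting maximality. So $(y_\mu,e)$ is not blocked. A limit point of $y_\mu$ as $\mu\downarrow\rho$ proves i).

Now let $x,y\in\partial K$, and let $e$ be the outward unit normal of a supporting hyperplane $H$ at $y$. If $(x,e)$ is blocked, go from $x$ to the point given by i); otherwise stay at $x$. Then move in the direction $e$ to a point $z\in H$. This path avoids $\mathring K$ and has length at most $\rho\,e^\top(z-x)=\rho\,e^\top(y-x)\le\rho\|x-y\|$. The segment from $z$ to $y$ lies in $H$ and has length at most $(\rho+1)\|x-y\|$. Hence $\Lambda(K)\le2\rho+1$.

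\subsection{Proof of Lemma~\ref{lem:target}}\label{ap:target}
Write $\rho=\rho(K)$ and $r=r_K$. Let $q\in\partial K$, $D=D(q)$ and $e=(x_d-q)/D$, and suppose that $(q,e)$ is blocked. We claim that some $q'\in\partial K$, $q'\ne q$, satisfies
\begin{equation}\label{eq:step}
\ell:=d_K(q,q')\le w_K(D)\bigl(D-D(q')\bigr)\le\Phi_K(q)-\Phi_K(q').
\end{equation}
The second inequality holds because $w_K$ is decreasing.

If $D\ge\rho r$, take $q'$ from Lemma~\ref{lem:exit}~i). Since $\|q'-q\|^2\le r\ell$,
\[
D(q')\le D-e^\top(q'-q)+\frac{\|q'-q\|^2}{2D}\le D-\ell\Bigl(\frac1\rho-\frac r{2D}\Bigr).
\]
The claim follows, because $(1/\rho-r/(2D))^{-1}\le\rho+\rho^2r/D\le w_K(D)$. If $D<\rho r$, let $q'$ be the point where the segment from $q$ to $x_d$ leaves $K$. Then $\ell\le(2\rho+1)(D-D(q'))$ by Lemma~\ref{lem:exit}~ii), and $w_K(D)\ge\rho+4\rho^2/(1+\rho)\ge2\rho+1$.

Let $y$ minimize $D$ on the nonempty compact set of boundary points satisfying \eqref{eq:pay}. By \eqref{eq:step} and the triangle inequality, the direction of $x_d$ is not blocked at $y$. In the smooth case this means $N(y)^\top(x_d-y)\ge0$. If equality held, a unit-speed boundary curve leaving $y$ in the direction of $x_d$ would decrease $\Phi_K$ at the initial rate $w_K(D(y))>1$. This also contradicts the choice of $y$.

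\subsection{Proof of Lemma~\ref{lem:layer}}\label{ap:layer}
The four formulas in \eqref{eq:uK} are Lipschitz and agree on the interfaces, and $u_K=X$ on $\partial K$. Put $\bar w:=w_K(0)$.

\emph{Once $\dot a$ is positive, it stays positive in the layer.} In the inner zone, \eqref{eq:coord} gives $\dot p=(1-a/m)X$ and $\dot a=\sigma a/m$. If $\dot a>0$, then $p$ lies in the disc about some $y_j$ and moves toward $y_j$, so $\sigma$ does not decrease. In the middle zone, $p$ is constant and $a$ solves a scalar autonomous equation, so $\dot a$ keeps its sign. In the outer zone, let $s:=a/m-2$ and let $\tau$ be the tangential part of $x_d-p$, so that $u_d=\tau+(b-a)N$. Then
\[
\dot p=s(I+aS)^{-1}\tau,\qquad \dot a=f:=b-4m+\gamma(a),\qquad \gamma(a):=s\,(4m-a).
\]
Convexity gives $\dot b=s\,\tau^\top S(I+aS)^{-1}\tau\ge0$. Thus $\dot f\ge\gamma'(a)f$, and $f$ stays positive once it is positive.

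Consequently, during one stay in the layer, the total variation of $a$ is at most $6m$, and the inner zone is visited during at most one time interval.

\emph{Item i).} We bound the integral of $\|\dot x\|+\dot\Phi_K$. In the middle zone, the integrand is at most $(1+\bar w)|\dot a|$. In the outer zone, $u_K=su_d+\zeta N$ with $|\zeta|\le|b-4m|\le|\dot a|+2ms$. Therefore
\begin{equation}\label{eq:outer}
\|\dot x\|+\dot\Phi_K\le-(w_K(D)-1)sD+(1+\bar w)(|\dot a|+2ms)\le(1+\bar w)|\dot a|
\end{equation}
for small $m$, because $(w_K(D)-1)D$ has a positive lower bound near $K$.

Suppose that the arc has a portion in the inner zone, starting above $p$. Then $p\in U_j$ for some $j$, since otherwise $p$ would stay fixed with $\sigma(p)<0$ and the arc could not leave. The portion follows the geodesic toward $y_j$ and ends above a point within $\varepsilon'$ of $y_j$. By \eqref{eq:coord}, its length is at most $d_K(p,y_j)+O(m)$. By \eqref{eq:cell}, it contributes at most $(2+\bar w)\varepsilon+O(m)$ to the integral. The implied constants depend only on $K$. The whole integral is thus at most $(2+\bar w)\varepsilon+O(m)$, which is below $\eta$ for small $\varepsilon$ and $m$.

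\emph{Item ii).} Along a trajectory that never leaves, $a$ is eventually monotone, so the trajectory eventually stays in one zone. We show that it then stays in a fixed null set.

In the inner zone, suppose that $p\in U_j$ and $0<a<m$ at some time. While $\sigma\le0$, the height $a$ does not increase and $p$ keeps approaching $y_j$, so $\sigma$ becomes positive. After that, $a$ grows at least exponentially and the zone is left. A trajectory that stays therefore lies in the null set $\{p\notin U\}\cup\{a=0\}\cup\{a=m\}$.

In the middle zone, $\dot a$ is affine in $a$, with end values $\sigma$ and $b-4m$. By \eqref{eq:sign}, its slope is positive whenever it has a zero in $[m,2m]$. So only equilibria stay, and each normal segment contains at most one.

In the outer zone, \eqref{eq:outer} shows that the trajectory has finite length. It thus converges to a point where $s\tau=0$ and $f=0$. There $|b-a|=(1-s)(4m-a)\le2m$, which is less than $D$ for small $m$. Hence $\tau\ne0$ and $s=0$. The outer formula $s\tau+fN$ is smooth in a neighborhood of the zone, and its divergence at such a point is $\gamma'(2m)=2$. The trajectory therefore enters the set $Z$ of points whose forward trajectories stay in the part of the outer zone where the divergence is at least $1$. The set $Z$ is compact and forward invariant. By Liouville's formula, the time-$t$ map multiplies its volume by at least $\exp(t)$, so $Z$ is null.

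By Gr\"onwall's inequality, each time-$t$ map of a Lipschitz field has a Lipschitz inverse on its image. Preimages of null sets are therefore null, and a union over integer times proves ii).

\subsection{Proof of Theorems~\ref{th:alg} and~\ref{th:feedback}}\label{ap:upper}
For every obstacle $K$ we have $1\le w_K(s)\le\rho+4\rho^2r/(r+s)$, and the last expression integrates to $\Phi$. If the length of a path is at most the decrease of $\Phi_K$ between its ends, then $D$ does not increase between them, so the length is also at most the decrease of $\Phi$. The same holds for a straight motion toward $x_d$.

Every piece of the path of Algorithm~\ref{alg} is of one of these two kinds, so the total length is at most $\Phi(x_0)$. Consecutive maneuvers take place on different obstacles, and hence are separated by a length of at least $1$. There are thus finitely many, which proves Theorem~\ref{th:alg}.

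The field \eqref{eq:u} is Lipschitz, tangent to $\partial\F$, and equal to $u_d$ near $x_d$. This gives item i) of Theorem~\ref{th:feedback} and local exponential stability. By Lemma~\ref{lem:layer}~ii) and the preimage argument above, the initial positions whose trajectories eventually remain in a layer form a null set. These trajectories do not converge to $x_d$. Consider any other trajectory.

When it leaves the layer of $K$, it moves straight toward $x_d$, and the convex function $d(\cdot,K)$ does not decrease along this motion. It therefore runs straight for a length of at least $g_K$. By \eqref{eq:tuning}, this run decreases $\Phi_K$ by at least $g_K+\eta_K$. By Lemma~\ref{lem:layer}~i), the stay in the layer and the run together have length at most the decrease of $\Phi_K$, and hence of $\Phi$. Each such block decreases $\Phi$ by at least $\min_ig_{\Ob_i}>0$, so there are finitely many. The rest of the trajectory heads straight to $x_d$. This proves items ii) and iii).

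\subsection{Proof of Lemma~\ref{lem:trap}}\label{ap:trap}
Fix $\mu\in(\lambda,\rho(K))$. By \eqref{eq:rho}, after a translation there is a blocked pair $(0,e)$ such that
\begin{equation}\label{eq:bad}
d_K(0,y)\ge\mu\,e^\top y\qquad\text{for all }y\in\partial K .
\end{equation}
The open convex cone $\mathcal T:=\bigcup_{t>0}t\mathring K$ contains $e$. We claim that it contains the connected set $\{v:\mu e^\top v>\|v\|\}$. Otherwise this set contains a unit vector $v\in\partial\mathcal T$. The plane spanned by $e$ and $v$ meets $\mathring K$, and it cuts $K$ in a planar convex body with one-sided tangent $v$ at $0$. The corresponding boundary arc, parametrized by length, satisfies $y(s)=sv+o(s)$. Then \eqref{eq:bad} gives $1\ge\mu e^\top v$, a contradiction.

Hence the closed cone $\mathcal C:=\{v:\lambda e^\top v\ge\|v\|\}$ lies in $\mathcal T\cup\{0\}$. Let $\nu$ be the inward unit normal of a supporting hyperplane at $0$. Since $\nu^\top v>0$ on $\mathcal T$, compactness gives i). The open sets $t\mathring K$ increase with $t$, so compactness also gives $c_0>0$ such that every $v\in\mathcal C$ with $0<\|v\|\le c_0$ lies in $\mathring K$.

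Let $z$ be as in ii). Then $z\in\mathcal C\setminus\{0\}$, so $\lambda e^\top z\ge\|z\|>c_0$. Let $y$ be the point of $K$ nearest to $z$, and put $a=\|z-y\|$. By \eqref{eq:bad},
\[
\lambda e^\top z>d_K(0,y)-a\ge\mu e^\top z-(\mu+1)a .
\]
Thus $a>(\mu-\lambda)c_0/(\lambda(\mu+1))$, and a small enough $c$ serves for both items.

\subsection{Proof of Lemma~\ref{lem:cloud}}\label{ap:cloud}
Replace $K$ by a homothet with $\B(0,2\sqrt n)\subset K\subset\B(0,\kappa)$. Mark the points of $\varepsilon\mathbb Z^n$ independently with probability $q\in(0,1)$. Keep a marked point $z$ if no other marked point lies within $2\kappa\varepsilon$ of it. Take the bodies $z+\varepsilon K$ for the kept points with $d(z,\B)\le1$. They are disjoint. Their expected total volume is at most $Cq$, with $C$ independent of $\varepsilon\le1$. Fix $q\le\delta/(2C)$, so that the volume exceeds $\delta$ with probability at most $1/2$.

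A point is kept with a probability $q'>0$ that does not depend on $\varepsilon$. These events are independent for points pairwise more than $4\kappa\varepsilon$ apart. Round the endpoints of a segment of length $\delta$ in $\B$ to the lattice. For small $\varepsilon$, the rounded segment passes within $\sqrt n\,\varepsilon/2$ of at least $c'/\varepsilon$ lattice points spaced in this way, where $c'>0$ is independent of $\varepsilon$. If one of them is kept, the original segment meets the interior of its body. There are $O(\varepsilon^{-2n})$ rounded segments, so some segment is missed with probability $O(\varepsilon^{-2n}(1-q')^{c'/\varepsilon})$. For small $\varepsilon$, this is below $1/2$ and the diameters are at most $\delta$.

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}
Suppose that $\rho=\rho(\K)$ is finite and $r(\omega)\le\eta D(x_0)$. Since $L^*\ge D(x_0)$, Theorems~\ref{th:alg} and~\ref{th:feedback} bound $L_A/L^*$ by $\rho+4\rho^2\eta\ln(1+1/\eta)$ outside a null set. Thus ii) follows from i), and iii) then follows from Lemma~\ref{lem:exit}~ii).

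Item i) is trivial if $\rho(\K)=1$. Otherwise, take any $K\in\K$ of diameter $1$ and any $\lambda$ with $1<\lambda<\rho(K)$. It suffices to prove $\CR(A,\K)\ge\lambda$. Let $e,\nu,c$ be given by Lemma~\ref{lem:trap}, and fix $\eta\in(0,1/10)$.

\emph{Step 1: the sizes.} Fix an integer $M\ge4/c^3$. Let $W_0$ be the one-term sequence $(0)$. Let $W_{k+1}$ consist of the number $(M+1)^k$ followed by $M$ copies of $W_k$. Give an entry $s$ the weight $\max\{s,1\}$. By induction, $W_k$ has total weight $(M+1)^k$ and at most $2M^k$ entries. Choose $k$, and then $h>0$, so that
\begin{equation}\label{eq:kh}
\frac{4\lambda}c\Bigl(\frac M{M+1}\Bigr)^k\le\frac\eta2,\qquad (M+1)^kh\le\frac\eta4 .
\end{equation}
Let $s_0,s_1,\dots$ be the periodic repetition of $hW_k$. This sequence has two properties:
\begin{itemize}
\item[(a)] If $s_j<s_i$, then $s_j\le s_i/M$.
\item[(b)] Each $s_i>0$ is immediately followed by a block of smaller entries $s_l$ with $\sum\max\{s_l,h\}=Ms_i$.
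\end{itemize}
Put $\delta:=ch/32$, and take a cloud from Lemma~\ref{lem:cloud} for the ball $\B(0,\lambda+2)$. All the worlds below have separation at least the smaller of $\delta$ and the separation of the cloud. This number does not depend on $A$, so we may change the unit of length to make them satisfy Assumption~\ref{as:sep}.

\emph{Step 2: the construction.} Let $x_d=e$, $x_0\in\B(0,\eta)$ and $T:=\lambda(1-5\eta)$. For a path $x(\cdot)$, define
\[
G(t):=\lambda e^\top(x(t)-x_0)-t .
\]
The world $\omega_{-1}$ is the cloud without the bodies at distance at most $\delta$ from $\{x_0,x_d\}$. At stage $j\ge0$, run $A$ in $\omega_{j-1}$ and let $t_j$ be the first time at which $G=jh$. If there is no such time before $T$, stop. If $s_j=0$, put $\omega_j=\omega_{j-1}$. Otherwise, choose $p_j\in\mathbb Q^n$ within $\delta$ of $x(t_j)+7\delta\nu$. Form $\omega_j$ by adding the \emph{trap} $\Ob_j:=p_j+s_jK$ and removing the cloud bodies at distance at most $\delta$ from it.

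Steps 3 to 5 prove by induction on $j$ that $\omega_j$ is a world, and that the paths in $\omega_{j-1}$ and $\omega_j$ agree on $[0,t_j]$. Write $z_j:=x(t_j)$.

\emph{Step 3: each trap costs time.} Let $i<j$ with $s_i>0$. The segment from $p_i$ to $z_i$ avoids $\mathring\Ob_i$ and has length at most $8\delta$. Since $h>8(1+\lambda)\delta$,
\[
\lambda e^\top(z_j-p_i)\ge t_j-t_i+h-8\lambda\delta>t_j-t_i+8\delta\ge d_{\Ob_i}(p_i,z_j).
\]
Lemma~\ref{lem:trap}~ii), rescaled, gives
\begin{equation}\label{eq:clear}
d(z_j,\Ob_i)\ge cs_i .
\end{equation}
We have $8\delta\le cs_i/4$, and $G$ increases at rate at most $\lambda\le1/c$. Hence, for all $i<j$, including those with $s_i=0$,
\begin{equation}\label{eq:time}
t_{i+1}-t_i\ge\tfrac c2\max\{s_i,h\}.
\end{equation}
A full period of the sequence therefore takes time at least $\frac c2(M+1)^kh$, and it has at most $2M^k$ stages. Since $t_j<\lambda$, \eqref{eq:kh} yields
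\begin{equation}\label{eq:gain}
jh\le2M^kh+\frac{4\lambda}c\Bigl(\frac M{M+1}\Bigr)^k\le\eta .
\end{equation}

\emph{Step 4: the new trap fits.} Suppose that $s_j>0$. Let $E$ be the union of $x([0,t_j])$, the target and the earlier traps. Then $E\subset\B(0,\lambda+1)$. We claim that
\begin{equation}\label{eq:fit}
d(\Ob_j,E)\ge6\delta .
\end{equation}
For $t\le t_j$ we have $G(t)\le G(t_j)$, so $\lambda e^\top(z_j-x(t))\ge t_j-t\ge\|z_j-x(t)\|$. Lemma~\ref{lem:trap}~i) gives
\begin{equation}\label{eq:past}
\nu^\top(z_j-x(t))\ge c\|z_j-x(t)\|\ge c^2(t_j-t).
\end{equation}
Thus the past path lies in the half-space $H:=\{z:\nu^\top(z-z_j)\le0\}$. On the other hand, $d(\Ob_j,H)\ge6\delta$ by the choice of $p_j$.

Consider an earlier trap $\Ob_i$. If $s_j<s_i$, then (a) and \eqref{eq:clear} give
\[
d(\Ob_j,\Ob_i)\ge cs_i-8\delta-s_i/M\ge cs_i/2\ge16\delta .
\]
If $s_j\ge s_i$, the block in (b) ends before $j$, so $t_j-t_i\ge cMs_i/2$ by \eqref{eq:time}. Then \eqref{eq:past} gives $\nu^\top(z_j-z_i)\ge2s_i$, and $\Ob_i\subset\B(z_i,2s_i)\subset H$. Finally, \eqref{eq:gain} gives $e^\top z_j\le1-3\eta$, while $\Ob_j\subset\B(z_j,\eta)$. Hence $d(x_d,\Ob_j)\ge2\eta\ge6\delta$. This proves \eqref{eq:fit}.

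\emph{Step 5: the change has not been seen.} By \eqref{eq:fit}, the bodies in which $\omega_{j-1}$ and $\omega_j$ differ are at distance at least $4\delta$ from $E$. We claim that, in both worlds, every point visible from $x([0,t_j])$ is within $3\delta$ of $E$.

Otherwise, some line of sight has an initial segment that stays at distance less than $4\delta$ from $E$ and ends at a point $y$ with $d(y,E)>3\delta$. This segment is free in $\omega_{j-1}$. Its last piece of length $\delta$ meets the interior of a cloud body, which must have been removed before stage $j$. That body has diameter at most $\delta$ and is within $\delta$ of $E$. So $d(y,E)\le3\delta$, a contradiction. The readings along $x([0,t_j])$ therefore agree, and causality completes the induction.

\emph{Step 6: the two lengths.} By \eqref{eq:gain}, the construction stops at a stage $J$ with $Jh\le2\eta$. In the final world $\omega:=\omega_{J-1}$, we have $G\le2\eta$ on $[0,T]$. Hence $e^\top x(t)\le1-2\eta$ on this interval, and
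\[
L_A\ge\lambda(1-5\eta).
\]
By \eqref{eq:time}, the diameters of the traps sum to at most $2\lambda/c+1$, and each is at most $(M+1)^kh$. Since $n\ge2$, the total obstacle volume tends to zero with $h$, uniformly in $A$ and $x_0$. We may thus choose $h$ in Step 1 so small that Fubini's theorem gives a vector $v\perp x_d-x_0$, $\|v\|\le\eta$, for which the segment from $x_0+v$ to $x_d+v$ has length at most $\eta$ inside obstacles.

The polygonal path through $x_0$, $x_0+v$, $x_d+v$, $x_d$ has length at most $1+3\eta$, of which at most $3\eta$ lies inside obstacles. Replacing those portions by shortest boundary paths gives
\[
L^*\le1+3\eta+3\Lambda(K)\eta .
\]
Also $r(\omega)\le\eta D(x_0)$.

The world $\omega$ depends on $x_0$, but it belongs to a fixed countable family, since it is determined by finitely many rational points and a subset of the cloud. Some single world therefore serves a non-null set of $x_0\in\B(0,\eta)$. Letting $\eta\to0$ gives $\CR(A,\K)\ge\lambda$.

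\subsection{Proof of Lemma~\ref{lem:values}}\label{ap:values}
\emph{Rectangles.} Let $K=[0,a]\times[0,1]$, with any $a>0$. Let $(p,e)$ be blocked with $p=(z,0)$. By reflection we may assume $e_1\ge0$, and then $e_2>0$ and $z<a$. The boundary paths from $p$ to the corners $(a,0)$, $(a,1)$ and $(0,1)$ have mean velocities
\[
v_0=(1,0),\qquad v_1=\frac{(a-z,1)}{a-z+1},\qquad v_2=\frac{(-z,1)}{z+1}.
\]
The line $v_0v_1$ is at distance $1/\sqrt2$ from the origin. With $\xi=2z/a-1$, the inverse squared distance of the line $v_1v_2$ is $(1+\frac a2(1-\xi^2))^2+\xi^2$. This is convex in $\xi^2\in[0,1]$, so it is at most $\max\{2,(1+a/2)^2\}$. The ray through $e$ meets the broken line $v_0v_1v_2$. Hence $\max_ie^\top v_i\ge1/\max\{\sqrt2,1+a/2\}$.

Applying this to both side lengths gives $\rho(K)\le1+a/2$ when $a\ge1$. For equality, take the midpoint of a long side and its inward normal. Reaching height $h\in(0,1]$ then costs at least $a/2+h\ge(1+a/2)h$.

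\emph{Cubes.} The center of a facet gives $\rho\ge3/2$ in the same way. Let $(p,e)$ be blocked for $[0,1]^n$. By symmetry, assume that $p_n=0$ and all $e_i\ge0$. Then $e_n>0$ and all $p_i<1$. If $\|(e_1,\dots,e_{n-1})\|\ge2/3$, it suffices to slide in the facet. Otherwise $e_n>2/3>e_1$. Arrange that $t:=1-p_1$ is the least of the numbers $1-p_i$, $i<n$. Put $e':=(0,e_2,\dots,e_{n-1},0)$ and $\kappa:=\|e'\|<2/3$.

Suppose that a path of length $\ell$ on the boundary of the square in coordinates $1,n$ makes progress at least $\frac23\ell\sqrt{1-\kappa^2}$. Add a uniform drift of total displacement $\ell e'/2$. The length becomes $\ell\sqrt{1+\kappa^2/4}$, and the progress is at least
\begin{equation}\label{eq:drift}
\tfrac23\ell\bigl(\sqrt{1-\kappa^2}+\tfrac34\kappa^2\bigr)\ge\tfrac23\ell\bigl(1+\tfrac18\kappa^2\bigr)\ge\tfrac23\ell\sqrt{1+\kappa^2/4}.
\end{equation}
If $t\ge1/2$, the rectangle case supplies such a path with $\ell\le1+t$. Its drift has norm at most $(1+t)/3\le t$, so it stays on the cube.

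If $t<1/2$, use the path to the corner $(1,1)$ with drift $3te'/2$, whose norm is at most $t$. Its progress minus $2/3$ of its length is
\[
e_n+te_1+\tfrac32t\kappa^2-\tfrac23\sqrt{(1+t)^2+\tfrac94t^2\kappa^2}.
\]
This expression is concave in $t$ and positive at $t=0$. It is nonnegative at $t=1/2$ by \eqref{eq:drift}, since $e_n+e_1/2\ge\sqrt{e_1^2+e_n^2}$. So it is nonnegative on $[0,1/2]$.

\emph{Balls.} On the unit sphere, measure polar angles from $-e$. The point $p=-e$ gives $\rho\ge\rho_B$. From polar angle $\alpha<\varphi$, follow a meridian to the angle $\varphi$. Then $\rho_B$ times the progress, minus the length, equals
\begin{equation}\label{eq:psi}
\psi(\alpha):=\int_\alpha^\varphi(\rho_B\sin\theta-1)\,d\theta .
\end{equation}
By \eqref{eq:phi}, $\psi(0)=\psi(\varphi)=0$, and $\psi$ increases on $[0,\pi-\varphi]$ and then decreases. So $\psi>0$ on $(0,\varphi)$. Blocked points have $\alpha<\pi/2$, and hence $\rho\le\rho_B$.

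\subsection{Proof of Theorem~\ref{th:iso}}\label{ap:iso}
\emph{Item i).} By Lemma~\ref{lem:values}, it suffices to show that a planar body with $\rho(K)\le\rho_B$ is a disc. Fix a direction $e$ and regard it as vertical. Parametrize $\partial K$ counterclockwise by length, as $y(s)$ with $0\le s\le P$, starting and ending at a highest point. The angle $\theta(s)\in[-\pi,\pi]$ between the tangent and the horizontal is nondecreasing, and $e^\top y'=\sin\theta$ almost everywhere.

Let $s_\pm$ be the ends of the interval on which $|\theta|<\pi/2$, and $t_\pm$ the ends of the interval on which $|\theta|\le\varphi$. The blocked points correspond to $s\in(s_-,s_+)$. For $s\in[s_-,s_+]$, put
\[
F_+(s):=\int_s^{t_+}(\rho_B\sin\theta-1),\qquad F_-(s):=\int_{t_-}^s(-\rho_B\sin\theta-1),
\]
where the integrals are with respect to length.

Apply Lemma~\ref{lem:exit}~i) at a blocked point $y(s)$, and stop the resulting path at $y(0)$ if it gets there. This gives $t\notin(s_-,s_+)$ with $|t-s|\le\rho_Be^\top(y(t)-y(s))$. The function $\rho_B\sin\theta-1$ is nonnegative on $(s_+,t_+)$ and nonpositive after $t_+$. Hence $t\ge s_+$ implies $F_+(s)\ge0$. Likewise, $t\le s_-$ implies $F_-(s)\ge0$.

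The closed sets $\{F_+\ge0\}$ and $\{F_-\ge0\}$ contain $s_+$ and $s_-$ respectively, and they cover $[s_-,s_+]$. They therefore share a point $s$, and
\begin{equation}\label{eq:conv}
0\le F_+(s)+F_-(s)\le\int_0^Pk(\theta(t))\,dt .
\end{equation}
Here $k$ is the continuous $2\pi$-periodic function equal to $\rho_B|\sin\theta|-1$ for $|\theta|\le\varphi$ and to $0$ for $\varphi\le|\theta|\le\pi$.

Let $\mu$ be the distribution of arc length over tangent directions, a measure on the circle. As $e$ rotates, \eqref{eq:conv} says that the convolution $k*\mu$ is nonnegative. By \eqref{eq:phi}, $k$ has mean zero, so $k*\mu$ vanishes identically. For an integer $l\ge2$, integration using $\rho_B\sin\varphi=1$ gives
\[
\int_{-\pi}^{\pi}k(\theta)\cos l\theta\,d\theta=-\rho_B\left(\frac{1-\cos((l+1)\varphi)}{l(l+1)}+\frac{1-\cos((l-1)\varphi)}{l(l-1)}\right).
\]
This is nonzero, because both cosines can equal $1$ only if $2\varphi\in2\pi\mathbb Z$. Thus the Fourier coefficients of $\mu$ vanish for $|l|\ge2$. They vanish for $|l|=1$ because $\partial K$ is a closed curve. Hence $\mu$ is uniform, $\theta$ is affine in $s$, and $K$ is a disc.

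\emph{Item ii).} Cover the unit sphere by finitely many open caps of diameter less than $1$, and let $\Gamma$ be the union of their boundaries. Every great circle meets $\Gamma$ in a finite set. By Dini's theorem on the compact space of great circles, there is a smooth function $f$ on the sphere, with values in $[0,1]$, that equals $1$ on $\Gamma$ and has integral at most $1/4$ on every great circle.

For small $t>0$, the body $K_t$ with radial function $1+tf$ is smooth and convex. Let $(p,e)$ be blocked, with $p=(1+tf(z))z$ and $\|z\|=1$. The angle $\alpha$ between $z$ and $-e$ is at most $\pi/2+O(t)<2$. We find $y\in\partial K_t$ such that
\begin{equation}\label{eq:surplus}
\rho_Be^\top(y-p)-d_{K_t}(p,y)\ge t/8 ,
\end{equation}
for all small $t$, uniformly in $(p,e)$. Since $e^\top(y-p)$ is bounded, this gives $\rho(K_t)<\rho_B$.

If $0.4\le\alpha\le2$, lift the meridian used in \eqref{eq:psi} radially to $\partial K_t$. The left side of \eqref{eq:surplus} is then at least $\min_{[0.4,\,2]}\psi-O(t)$, which suffices.

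If $\alpha<0.4$, consider the points $v=z\cos\varphi+\tau\sin\varphi$, where $\tau\perp z$ is a unit vector with $e^\top\tau\ge\frac12\sin\alpha$. Since $n\ge3$, they include a circular arc of diameter $\sqrt3\sin\varphi>1$. This arc meets $\Gamma$, so we can choose $v$ with $f(v)=1$. Put $y=(1+t)v$. By \eqref{eq:phi},
\[
\rho_Be^\top(v-z)\ge\varphi\cos\alpha+\tfrac12\sin\alpha\ge\varphi ,
\]
where the last step uses $\tan(\alpha/2)\le1/(2\varphi)$. Also $e^\top v\ge|\cos\varphi|\cos\alpha\ge1/2$ and $e^\top z\le0$. Therefore $\rho_Be^\top(y-p)\ge\varphi+t/2$. The radial lift of the great-circle arc from $z$ to $v$ has length at most $\varphi+t/4+O(t^2)$. This proves \eqref{eq:surplus}.

\end{document}
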